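\documentclass[10pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{errormodel}[theorem]{Error Model}
\numberwithin{equation}{section}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xh}{\widehat{x}}
\newcommand{\yh}{\widehat{y}}
\newcommand{\zh}{\widehat{z}}
\newcommand{\gh}{\widehat{g}}
\newcommand{\ch}{\widehat{c}}
\newcommand{\dd}{\widehat{d}}
\newcommand{\tth}{\widehat{t}}
\newcommand{\eps}{\epsilon}
\newcommand{\eh}{\epsilon^H}
\newcommand{\eg}{\epsilon^g}

\title{Mixed precision Newton's method\\ beyond the condition number barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
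The local convergence theorem of Brisebarre, Carrino, Mary, and Riccietti for mixed precision Newton's method needs $(\eh+\eps)\kappa<1$, where $\eh$ is the relative error in the Hessian system, $\eps$ is the working precision, and $\kappa$ is the condition number of the Hessian. We show that the plain iteration can indeed fail once $\eh\kappa\ge1/2$. We then prove a theorem of the same form for a shifted and compensated Newton iteration, subject to the same errors, in which it suffices that $\eps(1+(\eh+\eps)\kappa)$ be below an absolute constant. The admissible condition number thus grows from order $1/\eh$ to order $1/(\eps\eh)$. The radius of convergence does not depend on $\eh$, and the first-order limiting accuracy is preserved up to a factor that can be taken arbitrarily close to one. A constant reduction of the error costs $O(\sqrt{1+\eh\kappa})$ Newton steps. Lower bounds show that the order of this cost and the first-order limiting accuracy are both optimal.
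\end{abstract}

\section{Introduction}

Most of the work in a Newton step goes into forming and factorizing the Hessian. These operations are therefore natural candidates for low precision arithmetic. Brisebarre, Carrino, Mary, and Riccietti~\cite{bcmr} recently quantified the effect of this choice near a minimizer $x^*$. With an absolute error $\eg$ in the gradient, a relative error $\eh$ in the Hessian system, and a working precision $\eps$, their main theorem gives convergence down to a limiting accuracy of about
\begin{equation}\label{eq:first}
\eg\norm{H(x^*)^{-1}}+\eps\norm{x^*}.
\end{equation}
The Hessian error is absent from~\eqref{eq:first}, which is what makes low precision attractive.

However, the theorem gives a contraction only if $(2\eh+\eps)\kappa<1$. For $\eh=2^{-8}$, the unit roundoff of bfloat16, this excludes every problem with $\kappa\ge128$. Adding a multiple of the identity to the Hessian restores convergence, but it shortens the steps. The iteration then becomes slow, and it can stagnate at an error of order $\eh\kappa\,\eps\norm{x^*}$ because the steps are lost in rounding.

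In this work, we show that the accuracy~\eqref{eq:first} remains attainable far beyond this barrier, at optimal cost. We combine the shift with momentum, averaging, and a feedback of the last four residuals. Each step still uses one gradient and one low precision solve, and the iterates are still stored in the working precision. Our main result, Theorem~\ref{th:main}, has the same form as the theorem of~\cite{bcmr}. It replaces the requirement $(\eh+\eps)\kappa\lesssim1$ by $\eps(1+(\eh+\eps)\kappa)\lesssim1$, and its assumptions do not refer to the computed trajectory.

\subsection{Related work}

The analysis in~\cite{bcmr} builds on that of Tisseur~\cite{tisseur} for nonlinear equations. Kelley~\cite{kelley} tolerates a half precision factorization by using it inside a linear iteration. His theory needs a second copy of the Jacobian whose relative error is small compared with $1/\kappa$. No such copy is available in our setting.

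For linear systems, GMRES-based iterative refinement also goes past the barrier. With a working precision $u$ and a factorization precision $u_f$, its forward error analysis covers $\kappa\ll u^{-1/2}u_f^{-1}$ if the preconditioned matrix is applied in precision $u^2$~\cite{carson}, and $\kappa\ll u^{-1/3}u_f^{-2/3}$ if it is applied in precision $u$~\cite{amestoy}. Those results include nonsymmetric matrices. In the positive definite case, ours covers $\kappa\ll u^{-1}u_f^{-1}$, keeps every solve in precision $u_f$, and bounds the number of solves. Shifted low precision Cholesky factorizations were used as preconditioners by Higham and Pranesh~\cite{pranesh}.

In optimization, accelerated methods with inexact Hessians have been studied by Agafonov et al.~\cite{aga24,aga26} and Chen et al.~\cite{chen}, the most recent ones following Monteiro and Svaiter~\cite{ms}. They have an optimal square root dependence on the Hessian error, so a cost of order $\sqrt{\eh\kappa}$ is not new in exact arithmetic. These analyses are global, but they assume that the iterates are updated exactly. Rounding an iterate changes its gradient by up to $\eps\norm{H}\norm{x}$. Charging this to $\eg$ turns the second term of~\eqref{eq:first} into $\eps\kappa\norm{x^*}$. Our analysis avoids this factor $\kappa$.

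We borrow two ideas. The first is to run undamped momentum, average the trajectory, and restart. This is the approach of Wang et al.~\cite{wang}, who also treat the implicit discretization underlying our method; see~\cite{dfb} for averaged acceleration with noisy gradients. The second is to feed errors back so that they act only through their finite differences. This is the principle of high-order sigma-delta quantization~\cite{dd}, and error feedback has been combined with acceleration for compressed gradients~\cite{lin,qian}. To our knowledge, the iteration below and its finite precision analysis are new.

\subsection{Organization of the paper}

Section~\ref{sec:main} states the method, the convergence theorem, and the lower bounds. Section~\ref{sec:appl} specializes the theorem to floating-point arithmetic and to approximate Hessian systems. Section~\ref{sec:concl} concludes, and Appendix~\ref{sec:proofs} contains the proofs.

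\subsection{Notations}

Hats mark computed quantities. We write $\norm{\cdot}$ for the Euclidean norm and the induced matrix norm, and $B_\rho(x)$ for the open ball with center $x$ and radius $\rho$. The backward difference of a sequence is $\Delta v_k=v_k-v_{k-1}$.

\section{Compensated Newton's method for optimization}\label{sec:main}

Let $f:\R^n\to\R$ be twice continuously differentiable, with gradient $g$ and Hessian $H$. Let $x^*$ be a local minimizer at which $H$ is nonsingular, and hence positive definite. We set
\[
A=H(x^*),\qquad \mu=\norm{A^{-1}}^{-1},\qquad \kappa=\norm{A}/\mu,\qquad \nu=\eh\kappa .
\]
The Newton step analyzed in~\cite{bcmr} is
\begin{equation}\label{eq:plain}
\dd=-(H(\xh_i)+E)^{-1}(g(\xh_i)+e^g),\qquad \xh_{i+1}=\xh_i+\dd+e^+,
\end{equation}
with $\norm{e^g}\le\eg$, $\norm{E}\le\eh\norm{H(\xh_i)}$, and $\norm{e^+}\le\eps(\norm{\xh_i}+\norm{\dd})$. We first determine its exact worst case.

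\begin{proposition}\label{prop:plain}
Let $H$ be $L_H$-Lipschitz in a ball centered at $x^*$ that contains $\xh_i$. Put $r=\norm{\xh_i-x^*}$, and assume that $H(\xh_i)$ is nonsingular with $\nu_i:=\eh\norm{H(\xh_i)}\norm{H(\xh_i)^{-1}}<1$. Then~\eqref{eq:plain} satisfies
\begin{equation}\label{eq:sharp}
\norm{\xh_{i+1}-x^*}\le\frac{1+\eps}{1-\nu_i}\norm{H(\xh_i)^{-1}}\Bigl(\frac{L_H}{2}r^2+\eg\Bigr)+\Bigl(\frac{\nu_i+\eps}{1-\nu_i}+\eps\Bigr)r+\eps\norm{x^*},
\end{equation}
and equality can occur. For every $\nu\ge1/2$, there are quadratic functions on which~\eqref{eq:plain} fails to converge from points arbitrarily close to $x^*$, even with $\eps=\eg=0$.
\end{proposition}

\begin{proof}
See Appendix~\ref{sec:proofplain}.
\end{proof}

Inequality~\eqref{eq:sharp} is the bound of~\cite[Thm.~2.3]{bcmr}, except that the numerator $\nu_i+\eps\kappa(H(\xh_i))$ found there is reduced to $\nu_i+\eps$. No further improvement is possible without changing the iteration.

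A shift alone is not a sufficient change. Suppose that $f$ is quadratic, that $H+\lambda I$ replaces $H$ with $\lambda$ of order $\nu\mu$, and that $\xh_i-x^*$ is an eigenvector of $A$ for the eigenvalue $\mu$. The exact step has norm $r/(1+\lambda/\mu)$. The choice $e^+=-\dd$ is therefore admissible whenever $r\le\eps(1+\lambda/\mu)\norm{\xh_i}$, and the iteration can stop there.

We use the following method instead.

\medskip
\noindent\begin{minipage}{\textwidth}
\hrule\smallskip
\textbf{Algorithm 1} Compensated Newton, one cycle $x_i\mapsto x_{i+1}$
\smallskip\hrule\smallskip
\textbf{Input}: iterate $x_i$, shift $\lambda$, number of steps $N$

\smallskip
\begin{tabular}{@{}rll@{}}
1: & $y_{-1}=y_0=x_i$, \ $g_0=g(y_0)$, \ $t_k=0$ for $k\le0$ & \\
2: & \textbf{for} $k=1,\dots,N$ & \\
3: & \quad $c_k=4t_{k-1}-6t_{k-2}+4t_{k-3}-t_{k-4}-\lambda(y_{k-1}-y_{k-2})$ & working precision\\
4: & \quad solve $(H(y_{k-1})+\lambda I)d_k=-(g_{k-1}+c_k)$ & Hessian precision\\
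5: & \quad $y_k=y_{k-1}+d_k$ & working precision\\
6: & \quad $g_k=g(y_k)$ & gradient precision\\
7: & \quad $t_k=g_k+c_k+\lambda(y_k-y_{k-1})$ & working precision\\
8: & $z=\sum_{k=1}^N\omega_k(y_k-x_i)$, \ where $\omega_k=\frac{2(N+1-k)}{N(N+1)}$ & working precision\\
9: & \textbf{return} $x_{i+1}=x_i+z$ & working precision
\end{tabular}
\smallskip\hrule
\end{minipage}
\medskip

For $\lambda=0$ and $N=1$ this is Newton's method. In general, lines 4 and 5 take one Newton step from $y_{k-1}$ on the function $f(y)+c_k^Ty+\frac\lambda2\norm{y-y_{k-1}}^2$, and $t_k$ is the gradient of that function at the new point. Thus $t_k$ records what the solver and the rounding of $y_k$ got wrong. Lines 3 and 7 combine into
\[
\lambda\Delta^2y_k+g_k=\Delta^4t_k .
\]
This is the implicit Euler scheme for $\lambda\ddot y+g(y)=0$, perturbed only by the fourth differences of the residuals. Such perturbations turn out not to accumulate, however long the cycle is.

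\begin{errormodel}\label{model}
In each cycle, the computed quantities satisfy
\begin{subequations}
\begin{align}
&\gh_k=g(\yh_k)+e^g_k, &&\norm{e^g_k}\le\eg,\label{eq:mg}\\
&(H(\yh_{k-1})+\lambda I+E_k)\dd_k=-(\gh_{k-1}+\ch_k), &&\norm{E_k}\le\eh\norm{H(\yh_{k-1})},\label{eq:mH}\\
&\yh_k=\yh_{k-1}+\dd_k+e^+_k, &&\norm{e^+_k}\le\eps(\norm{\yh_{k-1}}+\norm{\dd_k}),\label{eq:my}\\
&\zh=\textstyle\sum_k\omega_k(\yh_k-\xh_i)+e^z, &&\norm{e^z}\le4N\eps\textstyle\max_k\norm{\yh_k-\xh_i},\label{eq:mz}\\
&\xh_{i+1}=\xh_i+\zh+e^x, &&\norm{e^x}\le\eps(\norm{\xh_i}+\norm{\zh}).\label{eq:mx}
\end{align}
\end{subequations}
Lines 3 and 7 hold for the computed vectors up to additive errors $e^c_k$ and $e^t_k$. The norm of each is at most $7\eps$ times the sum of the norms of the terms on that line: five terms on line 3, and three on line 7.
\end{errormodel}

The errors fall into two groups.
\begin{itemize}
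\item Those in~\eqref{eq:mg}--\eqref{eq:my} are the errors of~\eqref{eq:plain}. In particular, $E_k$ may be nonsymmetric, may change at every step, and may depend on the right-hand side.
\item The others are the usual rounding errors of the additional vector operations, performed in the working precision (see Section~\ref{sec:fp}).
\end{itemize}

We can now state the main theorem.

\begin{theorem}\label{th:main}
Let $H$ be $L_H$-Lipschitz in $B_{4\rho}(x^*)$, and let $\{\xh_i\}$ be generated by Algorithm 1 under Error Model~\ref{model}, with parameters such that
\begin{equation}\label{eq:param}
\lambda\ge\max\{1,40\nu\}\,\mu,\qquad T:=N\sqrt{\mu/\lambda}\ge16 .
\end{equation}
Define
\begin{equation}\label{eq:gamma}
\gamma:=\frac{\eg}{\mu}+\eps\norm{x^*}+500\,\eps^2\kappa\norm{x^*},
\end{equation}
and assume that
\begin{gather}
\eps\Bigl(10\frac\lambda\mu+125\,\eps\kappa+N\Bigr)\le\frac1{50T^2},\label{eq:H1}\\
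T^2\gamma\le\rho,\qquad 80\,TL_H\rho\le\mu.\label{eq:H2}
\end{gather}
If $\xh_i\in B_\rho(x^*)$, then the cycle is well defined, its inner iterates stay in $B_{4\rho}(x^*)$, and
\begin{equation}\label{eq:cycle}
\norm{\xh_{i+1}-x^*}\le\frac{9L_H}{\mu}\norm{\xh_i-x^*}^2+\frac{13}{T^2}\norm{\xh_i-x^*}+\Bigl(1+\frac{26}{T}\Bigr)\gamma .
\end{equation}
Moreover, if $\xh_0\in B_\rho(x^*)$, then all the $\xh_i$ lie in $B_\rho(x^*)$ and
\begin{equation}\label{eq:global}
\norm{\xh_i-x^*}\le T^{-i}\norm{\xh_0-x^*}+\Bigl(1+\frac{30}{T}\Bigr)\gamma\qquad\text{for all }i\ge0 .
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{sec:proofmain}.
\end{proof}

To interpret the theorem, take
\begin{equation}\label{eq:choice}
\lambda=\max\{1,40\nu\}\,\mu,\qquad N=\bigl\lceil16\sqrt{\lambda/\mu}\,\bigr\rceil .
\end{equation}
Then $16\le T\le17$ and $N\le17\lambda/\mu$, so~\eqref{eq:H1} holds whenever
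\begin{equation}\label{eq:simple}
\eps\bigl(1+(\eh+\eps)\kappa\bigr)\le6\cdot10^{-8}.
\end{equation}
This condition replaces $(2\eh+\eps)\kappa<1$, and it is the only restriction involving $\eh$. Assumption~\eqref{eq:H2} allows a radius of order $\mu/L_H$, as for exact Newton's method, and asks that $\gamma$ be small compared with this radius. A condition of the latter kind is implicit in~\cite{bcmr}, since~\eqref{eq:sharp} gives no decrease otherwise.

We next consider the limiting accuracy. The first two terms of $\gamma$ are exactly~\eqref{eq:first}, and the factor $1+30/T$ tends to one as $T$ grows. The third term is negligible as $\eps\kappa\to0$. In general it amounts to a gradient error of order $\eps^2\norm{A}\norm{x^*}$, which is the typical error of an evaluation in twice the working precision. None of these terms contains $\eh$.

The Hessian error appears only in the cost. For the choice~\eqref{eq:choice} and $\gamma>0$, the bound~\eqref{eq:global} shows that the error is at most $3\gamma$ after
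\begin{equation}\label{eq:cost}
O\Bigl(\sqrt{1+\nu}\,\log\bigl(2+\norm{\xh_0-x^*}/\gamma\bigr)\Bigr)
\end{equation}
gradients and solves, and that it stays at most $3\gamma$ in all later cycles. Estimates of $\mu$ and $\eh\norm{A}$ within constant factors are enough to satisfy~\eqref{eq:param} at this cost. When $\nu$ is well below $1/2$, the plain iteration remains preferable.

\subsection{Matching lower bounds}

Consider any deterministic algorithm that queries points of its choice. At each point it receives a gradient with error at most $\eg$ and a Hessian with relative error at most $\eh$. It may process these data exactly and at no cost. The next result adapts the classical arguments of~\cite{ny,nesterov}. Similar reductions for inexact Hessians appear in~\cite{aga24,chen}.

\begin{theorem}\label{th:lower}
Fix such an algorithm.
\begin{enumerate}
\item[(i)] Let $\mu,\nu>0$, $\kappa\ge1+2\nu$, $\eh=\nu/\kappa$, $k\ge1$, and $n\ge3k+2$. There are a quadratic function whose Hessian has extreme eigenvalues $\mu$ and $\kappa\mu$, and admissible answers with exact gradients, for which the output $x$ after $k$ queries from the initial guess $x_0=0$ satisfies
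\[
\norm{x-x^*}\ge\frac{q^k}{\sqrt2}\norm{x_0-x^*},\qquad q=\frac{\sqrt{1+2\nu}-1}{\sqrt{1+2\nu}+1}.
\]
\item[(ii)] Let $A$ be positive definite with smallest eigenvalue $\mu$, and suppose that the output is stored with a relative error of at most $\eps<1$. For any number of queries, there are a quadratic function with Hessian $A$ and admissible errors for which the stored output is at distance at least $(1-\eps)\eg/\mu+\eps\norm{x^*}$ from $x^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{sec:prooflower}.
\end{proof}

Since $\log(1/q)\le2/(\sqrt{1+2\nu}-1)$, part (i) shows that~\eqref{eq:cost} has the optimal order for $\nu\ge1$ in large dimension. Part (ii) shows that the coefficients of the first two terms of $\gamma$ are optimal to first order.

\section{Newton's approximations}\label{sec:appl}

\subsection{Floating-point Newton}\label{sec:fp}

Let $\eps$ be the unit roundoff of the working precision, let $\lambda$ be representable, and assume that there is no underflow or overflow. A quantity that undergoes $m$ roundings has relative error at most $m\eps/(1-m\eps)$~\cite[Lem.~3.1]{higham}. Each term on lines 3 and 7 undergoes at most six roundings, and each term on line 8 at most $N+5$. Under~\eqref{eq:param} and~\eqref{eq:H1}, this gives the constants $7\eps$ and $4N\eps$ of Error Model~\ref{model}.

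On line 4, we form $\gh_{k-1}+\ch_k$ in the gradient precision and then round it to the Hessian precision. This is a small relative perturbation of the right-hand side, so it can be included in the backward error. A backward stable solver then gives $\norm{E_k}\le\eps_0(\norm{H(\yh_{k-1})}+\lambda)$, where $\eps_0$ is a dimension-dependent multiple of its unit roundoff. If $\eps_0\le1/120$, then~\eqref{eq:mH} holds in $B_{4\rho}(x^*)$ with $\eh=3\eps_0$ and the choice~\eqref{eq:choice}. Indeed, in that case $\lambda\le\norm{A}\le2\norm{H(\yh_{k-1})}$.

For example, take $\eps=2^{-53}\le\eh$. The choice~\eqref{eq:choice} satisfies~\eqref{eq:H1} for all $\nu\le10^9$, whereas the plain iteration needs $\nu<1/2$.

The proof uses the Hessian only through the bound~\eqref{eq:F} below. That bound also holds if $H(\xh_0)$ replaces $H(\yh_{k-1})$ everywhere in~\eqref{eq:mH}. One low precision factorization therefore suffices for the whole run. Each step then costs one gradient, two triangular solves, and $O(n)$ further operations.

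\subsection{Inexact Newton and Gauss--Newton}

Suppose that line 4 is solved iteratively until the residual $s$ satisfies $\norm{s}\le\eh\norm{H(\yh_{k-1})}\norm{\dd_k}$. Then~\eqref{eq:mH} holds with $E_k$ of rank at most one, by the Rigal--Gaches theorem~\cite[Thm.~7.1]{higham}. This is one reason for allowing nonsymmetric errors.

For a least-squares objective, write $H=J^TJ+S$, where $J$ is the Jacobian of the residual. Replacing $H$ by $J^TJ$ contributes $-S(\yh_{k-1})$ to $E_k$. The analysis in~\cite[sect.~3.3]{bcmr} requires $\norm{S}\norm{H^{-1}}<1$. Theorem~\ref{th:main} also covers problems with large residuals, at a cost proportional to $(1+\sup\norm{S}/\mu)^{1/2}$ when this error dominates. The supremum is taken over $B_{4\rho}(x^*)$.

\section{Conclusion}\label{sec:concl}

The restriction $\eh\kappa<1/2$ is a property of the plain Newton iteration, and not of the information that a low precision Hessian provides. With a shift, momentum, and residual feedback, the same kinds of operations reach the same first-order accuracy for condition numbers up to order $1/(\eps\eh)$, in an optimal number of steps up to a constant factor. Several questions remain:
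\begin{itemize}
\item our constants are conservative and we report no experiments, so the practical choice of $\lambda$ and $N$ is still to be studied;
\item we do not know whether a condition such as~\eqref{eq:simple} is necessary;
\item the proof relies on the symmetry of $H(x^*)$ and on the Euclidean norm, and does not cover general nonlinear equations.
\end{itemize}

\appendix
\section{Proofs}\label{sec:proofs}

We use the following standard estimate~\cite[Lem.~4.1.12]{ds}. If $H$ is $L_H$-Lipschitz in a ball containing $v$ and $w$, then
\begin{equation}\label{eq:taylor}
\norm{g(w)-g(v)-H(v)(w-v)}\le\tfrac12L_H\norm{w-v}^2 .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:plain}}\label{sec:proofplain}

\begin{proof}
Write $H_i=H(\xh_i)$ and $w=\xh_i-x^*$. Since $\norm{H_i^{-1}}\norm{E}\le\nu_i<1$, we have $\norm{(H_i+E)^{-1}}\le\norm{H_i^{-1}}/(1-\nu_i)$. The identity
\[
w+\dd=(H_i+E)^{-1}\bigl(H_iw-g(\xh_i)-e^g+Ew\bigr)
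\]
and~\eqref{eq:taylor} give
\[
\norm{w+\dd}\le\Theta:=\frac{\norm{H_i^{-1}}(L_Hr^2/2+\eg)+\nu_ir}{1-\nu_i}.
\]
Hence $\norm{\dd}\le r+\Theta$ and $\norm{\xh_{i+1}-x^*}\le\Theta+\eps(\norm{x^*}+2r+\Theta)$. This is~\eqref{eq:sharp}.

For equality, let $e_1=(1,0)^T$ and $x^*=\ell e_1$ with $\ell\ge0$. Take
\[
f(a,b)=\tfrac12\mu(a-\ell)^2-\tfrac16L_H\abs{a-\ell}^3+\tfrac12\kappa\mu b^2,\qquad \xh_i=x^*+re_1,\qquad L_Hr<\mu .
\]
With $E=-\eh\kappa\mu\,e_1e_1^T$ and $e^g=\eg e_1$, we get $w+\dd=-\Theta e_1$. The admissible error $e^+=-\eps(\ell+2r+\Theta)e_1$ then gives equality.

Finally, take $L_H=\eps=\eg=0$ in this example. For $\nu\ge1/2$, the error $E=-\frac\mu2e_1e_1^T$ is admissible, and it maps $w$ to $-w$ at every step.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proofmain}

We need two lemmas. The first one explains the choice of fourth differences: their effect is summable uniformly over the spectrum.

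\begin{lemma}\label{lem:kernel}
Let the polynomials $U_k(p)$ and $\Phi_k(p)$ satisfy $X_k=2pX_{k-1}-pX_{k-2}$ for $k\ge1$, with $U_0=1$, $U_k=0$ for $k<0$, and $\Phi_{-1}=\Phi_0=1$. Put $G_k=\Delta^4U_k$. For $0<p<1$ and $k\ge0$,
\[
\abs{\Phi_k(p)}\le1,\qquad \abs{U_k(p)}\le\frac1{\sqrt{p(1-p)}} .
\]
Moreover, with suprema taken over $0<p<1$,
\[
\sum_{k\ge0}\sup_p\abs{G_k(p)}\le19,\qquad\sum_{k\ge0}\sup_p\abs{pG_k(p)}\le8 .
\]
\end{lemma}

\begin{proof}
The characteristic roots are $\zeta=p+\mathrm{i}\sqrt{p(1-p)}$ and its conjugate. They satisfy $\abs{\zeta}^2=p$ and $\abs{1-\zeta}^2=1-p$. Checking the indices $-1$ and $0$ shows that
\[
\Phi_k=\operatorname{Re}\zeta^k,\qquad U_k=\frac{\operatorname{Im}\zeta^{k+1}}{\operatorname{Im}\zeta}\qquad(k\ge-1),
\]
which gives the first two bounds.

A direct calculation gives
\[
G_0=1,\qquad G_1=2p-4,\qquad G_2=4p^2-9p+6,\qquad G_3=4(2p-1)(1-p)^2 .
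\]
On $(0,1)$, their absolute values are at most $1,4,6,4$. After multiplication by $p$, they are at most $1,2,5/4,16/27$, and these four numbers sum to less than $5$.

For $j\ge0$ we have $G_{j+4}=\operatorname{Im}(\zeta^{j+1}(\zeta-1)^4)/\operatorname{Im}\zeta$, so that
\[
\abs{G_{j+4}}\le p^{j/2}(1-p)^{3/2}\le m_j:=\max_{0\le p\le1}p^{j/2}(1-p)^{3/2},\qquad \abs{pG_{j+4}}\le m_{j+2}.
\]
Here $m_0=1$. For $j\ge1$, the maximum is attained at $p=j/(j+3)$, and $(1+3/j)^j\ge4$ gives $m_j\le\frac12(3/(j+3))^{3/2}$. Therefore
\[
\sum_{j\ge1}m_j\le\frac{3^{3/2}}2\int_3^\infty s^{-3/2}\,ds=3 .
\]
The two sums are thus at most $15+1+3$ and $5+3$.
\end{proof}

From now on, $M=A+\lambda I$, and $\lambda$, $N$, $T$ satisfy~\eqref{eq:param}.

\begin{lemma}\label{lem:linear}
Let $1\le K\le N$, $w_{-1}=w_0$, and $t_k=0$ for $k\le0$. Suppose that, for $1\le k\le K$,
\begin{equation}\label{eq:linear}
\lambda\Delta^2w_k+Aw_k+\xi_k=\Delta^4t_k,\qquad t_k=Ma_k+h_k,
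\end{equation}
with $\norm{a_k}\le a$, $\norm{h_k}\le h$, and $\norm{\xi_k}\le\xi$. Put
\begin{equation}\label{eq:W}
W=\norm{w_0}+19a+8h/\lambda+T\xi/\mu .
\end{equation}
Then $\norm{w_k}\le W$ for $0\le k\le K$. If $K=N$, then $\bar w=\sum_{k=1}^N\omega_kw_k$ satisfies
\[
\norm{\bar w}\le\xi/\mu+4W/T^2 .
\]
\end{lemma}

\begin{proof}
The matrix $P=\lambda M^{-1}$ is symmetric, with eigenvalues in $(0,1)$. Multiplying~\eqref{eq:linear} by $M^{-1}$ gives
\[
w_k-2Pw_{k-1}+Pw_{k-2}=M^{-1}(\Delta^4t_k-\xi_k).
\]
We solve this recurrence by convolution with $U_k(P)$. Since $U_k$ and $t_k$ vanish at negative indices and $t_0=0$, the operator $\Delta^4$ can be moved from $t$ to $U$. We obtain
\[
w_k=\Phi_k(P)w_0+\sum_{j=1}^kG_{k-j}(P)\Bigl(a_j+\frac1\lambda Ph_j\Bigr)-\sum_{j=1}^kU_{k-j}(P)M^{-1}\xi_j .
\]
If $s\ge\mu$ is an eigenvalue of $A$ and $p=\lambda/(s+\lambda)$, then Lemma~\ref{lem:kernel} gives $\abs{U_k(p)}/(s+\lambda)\le1/\sqrt{\lambda s}$. The last sum therefore has norm at most $N\xi/\sqrt{\lambda\mu}=T\xi/\mu$. The other bounds of Lemma~\ref{lem:kernel} now give $\norm{w_k}\le W$.

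Let $K=N$. For any sequence with $v_{-1}=v_0$, telescoping twice gives $\sum_{k=1}^N(N+1-k)\Delta^2v_k=v_N-v_0$. We apply this to $w_k$ and to $\Delta^2t_k$ in~\eqref{eq:linear}, and find
\[
A\bar w=-\sum_{k=1}^N\omega_k\xi_k+\frac2{N(N+1)}\bigl(\Delta^2t_N-\lambda(w_N-w_0)\bigr).
\]
As $\lambda\ge\mu$, we have $\norm{A^{-1}t_k}\le(1+\lambda/\mu)a+h/\mu\le(\lambda/\mu)(2a+h/\lambda)$. The weights $\omega_k$ are positive and sum to one, so
\[
\norm{\bar w}\le\frac\xi\mu+\frac2{T^2}\Bigl(8a+\frac{4h}\lambda+\norm{w_0}+\norm{w_N}\Bigr)\le\frac\xi\mu+\frac{4W}{T^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix a cycle with $r:=\norm{\xh_i-x^*}<\rho$, and set
\[
w_k=\yh_k-x^*,\qquad R=3r+6T\gamma,\qquad \eta=\eg+\tfrac12L_HR^2,\qquad \chi=\eps\Bigl(120\frac\lambda\mu+1500\,\eps\kappa\Bigr).
\]
Assumptions~\eqref{eq:param}, \eqref{eq:H1}, and~\eqref{eq:H2} imply
\begin{equation}\label{eq:small}
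R<4\rho,\qquad L_HR\le\frac\mu{20T}\le\frac\mu{320},\qquad\chi+12N\eps\le\frac{0.24}{T^2},\qquad\eps\le10^{-5}.
\end{equation}
We prove by induction that $\yh_K$ is well defined and that $\norm{w_K}\le R$, for $0\le K\le N$. This is clear for $K=0$. Let $K\ge1$, and assume it for all smaller indices.

\medskip\noindent\emph{Step 1: reduction to Lemma~\ref{lem:linear}.}
For $1\le k\le K$, put $F_k=H(\yh_{k-1})+E_k-A$. Since $\eh\norm{A}=\nu\mu\le\lambda/40$, we have
\begin{equation}\label{eq:F}
\norm{F_k}\le L_HR+\eh(\norm{A}+L_HR)\le\frac\lambda{320}+\frac{321}{320}\cdot\frac\lambda{40}\le0.0283\,\lambda .
\end{equation}
As $\norm{M^{-1}}\le1/\lambda$, the matrix $M+F_k$ in~\eqref{eq:mH} is nonsingular. Hence $\yh_K$ is well defined.

The points $\yh_0,\dots,\yh_K$ do not depend on $\gh_K$ or $\tth_K$. For the purpose of this induction step only, we may therefore replace $\gh_K$ by $Aw_K$ and define $\tth_K$ by line 7 with $e^t_K=0$. By~\eqref{eq:taylor} and the induction hypothesis, the vectors $n_k=\gh_k-Aw_k$ then satisfy $\norm{n_k}\le\eta$ for all $0\le k\le K$.

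Substituting line 3 into line 7 gives
\[
\lambda\Delta^2w_k+Aw_k+\xi_k=\Delta^4\tth_k,\qquad\xi_k:=n_k+e^c_k+e^t_k .
\]
Line 7 can also be written as
\[
\tth_k=(\gh_{k-1}+\ch_k)+M\Delta w_k+n_k-n_{k-1}+e^t_k .
\]
Here $\gh_{k-1}+\ch_k=-(M+F_k)\dd_k$ and $\Delta w_k=\dd_k+e^+_k$. Hence
\[
\tth_k=Me^+_k+h_k,\qquad h_k:=-F_k\dd_k+n_k-n_{k-1}+e^t_k .
\]
Let $a$, $h$, $\xi$, and $b$ be the maxima over $1\le k\le K$ of $\norm{e^+_k}$, $\norm{h_k}$, $\norm{\xi_k}$, and $\norm{e^c_k}+\norm{e^t_k}$, respectively. Define $W$ by~\eqref{eq:W}. Lemma~\ref{lem:linear} gives $\norm{w_k}\le W$ for $k\le K$, so it remains to show that $W\le R$.

\medskip\noindent\emph{Step 2: bounds on the errors in terms of $W$.}
We have $\norm{\Delta w_k}\le2W$ and $a\le W/19$, and so $\norm{\dd_k}\le2.06W$. From~\eqref{eq:my} and~\eqref{eq:F},
\begin{equation}\label{eq:ah}
a\le\eps\norm{x^*}+3.06\,\eps W,\qquad h\le0.0583\,\lambda W+2\eta+b,\qquad\xi\le\eta+b .
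\end{equation}
To bound $b$, let $Z=4\norm{A}a+\lambda W$. Since $\lambda a+h\le\lambda W/8$, we have
\[
\norm{\tth_k}\le\norm{A}a+\lambda W/8\le Z/4 .
\]
The norms of the terms on line 3 sum to at most $15\norm{A}a+(15/8+2)\lambda W\le31Z/8$. Thus $\norm{e^c_k}\le28\eps Z$ and $\norm{\ch_k}\le4Z$.

Solving line 7 for $\gh_k$ now gives $\norm{\gh_k}\le Z/4+4Z+2Z+\norm{e^t_k}$. Consequently $\norm{e^t_k}\le7\eps(12.25Z+\norm{e^t_k})$, which yields $\norm{e^t_k}\le86\eps Z$. Hence $b\le120\eps Z$. With the bound on $a$ in~\eqref{eq:ah}, this gives $b/\mu\le500\eps^2\kappa\norm{x^*}+\chi W$. By the definition~\eqref{eq:gamma} of $\gamma$,
\begin{equation}\label{eq:noise}
\frac{\eta+b}\mu\le\gamma-\eps\norm{x^*}+\frac{L_HR^2}{2\mu}+\chi W .
\end{equation}

\medskip\noindent\emph{Step 3: end of the induction.}
We insert~\eqref{eq:ah} into~\eqref{eq:W}. Using $\lambda\ge\mu$, $T\ge16$, and $59\eps+8\cdot0.0583\le0.47$, we get
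\[
W\le r+19\eps\norm{x^*}+0.47W+2T\,\frac{\eta+b}\mu .
\]
Now apply~\eqref{eq:noise}. Since $2T\ge19$, and since $2T\chi\le0.03$ by~\eqref{eq:small},
\[
W\le r+2T\gamma+\frac{TL_HR^2}\mu+\frac W2\le\frac R3+\frac R{20}+\frac W2 .
\]
As $W$ is finite, it follows that $W\le R$. This completes the induction, and the inner iterates lie in $B_{4\rho}(x^*)$.

\medskip\noindent\emph{Step 4: the averaged point.}
Take $K=N$ above. The replacement of $\gh_N$ and $\tth_N$ has no effect on $\xh_{i+1}$. Lemma~\ref{lem:linear}, \eqref{eq:ah}, and~\eqref{eq:noise} give
\[
\norm{\bar w}\le\gamma-\eps\norm{x^*}+\frac{L_HR^2}{2\mu}+\Bigl(\chi+\frac4{T^2}\Bigr)R .
\]
We have $\xh_{i+1}-x^*=\bar w+e^z+e^x$ and $\norm{\yh_k-\xh_i}\le2R$. By~\eqref{eq:mz} and~\eqref{eq:mx}, it follows in turn that
\[
\norm{e^z}\le8N\eps R,\qquad\norm{\zh}\le3R,\qquad\norm{e^x}\le\eps\norm{x^*}+4\eps R .
\]
Together with~\eqref{eq:small}, these bounds yield
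\[
\norm{\xh_{i+1}-x^*}\le\gamma+\frac{L_HR^2}{2\mu}+\frac{4.24}{T^2}R .
\]
By~\eqref{eq:H2}, the last two terms satisfy
\[
\frac{L_HR^2}{2\mu}\le\frac{9L_H}\mu r^2+\frac{36T^2L_H}\mu\gamma^2\le\frac{9L_H}\mu r^2+\frac{0.45}T\gamma,\qquad\frac{4.24}{T^2}R=\frac{12.72}{T^2}r+\frac{25.44}T\gamma .
\]
Adding them proves~\eqref{eq:cycle}.

\medskip\noindent\emph{Step 5: successive cycles.}
Since $r<\rho$ and $T\ge16$,
\[
\frac{9L_H}\mu r+\frac{13}{T^2}\le\frac9{80T}+\frac{13}{16T}<\frac1T .
\]
Therefore $\norm{\xh_{i+1}-x^*}\le r/T+(1+26/T)\gamma$. As $\gamma\le\rho/256$, the right-hand side is less than $\rho$, and the argument applies to the next cycle. Summing the geometric series and using $(1+26/T)/(1-1/T)\le1+30/T$ gives~\eqref{eq:global}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}\label{sec:prooflower}

\begin{proof}
(i) Let $\delta=\nu\mu$ and $D=\operatorname{diag}(\mu,\dots,\mu,\kappa\mu)$. Let $C$ be the $2k\times2k$ tridiagonal matrix with off-diagonal entries $-1$ and diagonal entries $2,\dots,2,2-q$. By Gershgorin's theorem, its eigenvalues lie in $[0,4]$. Let $V$ have orthonormal columns $v_1,\dots,v_{2k}\in\R^{n-1}\times\{0\}$, to be chosen below, and set
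\[
A=D+\tfrac\delta2VCV^T,\qquad f(x)=\tfrac12x^TAx-\tfrac\delta2v_1^Tx .
\]
Since $2k<n-1$ and $\mu+2\delta\le\kappa\mu$, the extreme eigenvalues of $A$ are $\mu$ and $\kappa\mu$. The identity $q+q^{-1}-2=2/\nu$ shows, row by row, that $x^*=\sum_{j=1}^{2k}q^jv_j$.

We answer every Hessian query with $D+\delta\operatorname{diag}(1,\dots,1,0)$. This matrix does not depend on $V$, and it is within $\delta=\eh\norm{A}$ of $A$.

Denote the queries by $p_1,\dots,p_k$ and the output by $p_{k+1}$. We choose $v_j$ orthogonal to $v_1,\dots,v_{j-1}$ and to $p_1,\dots,p_{\min\{j,k+1\}}$. This imposes at most $3k$ conditions in dimension $n-1\ge3k+1$. The choice can be made as the algorithm runs. Indeed, only the first $j-1$ entries of $V^Tp_j$ can be nonzero, so the gradient
\[
g(p_j)=Dp_j+\tfrac\delta2(VCV^Tp_j-v_1)
\]
depends on $V$ only through $v_1,\dots,v_j$.

The output is orthogonal to $v_{k+1},\dots,v_{2k}$. Therefore
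\[
\norm{p_{k+1}-x^*}^2\ge\sum_{j=k+1}^{2k}q^{2j}=q^{2k}\sum_{j=1}^kq^{2j}\ge\frac{q^{2k}}2\norm{x^*}^2 .
\]

(ii) Let $v$ be a unit eigenvector of $A$ for $\mu$, and fix any $\bar x$. Consider the two quadratics with Hessian $A$ and minimizers $\bar x\pm(\eg/\mu)v$. The answers $A(x-\bar x)$ and $A$ at a query $x$ are admissible for both. The algorithm thus produces the same point $z$ in both cases, and in one of them $\norm{z-x^*}\ge\eg/\mu$. A storage error of norm $\eps\norm{z}$ in the direction of $z-x^*$ (in any direction if $z=x^*$) results in the distance
\[
\norm{z-x^*}+\eps\norm{z}\ge(1-\eps)\norm{z-x^*}+\eps\norm{x^*}\ge(1-\eps)\frac{\eg}{\mu}+\eps\norm{x^*}.\qedhere
\]
\end{proof}

\end{document}
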